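\documentclass[a4paper,10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{framed}
\usepackage[british]{babel}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{myrule}{Rule}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\incmp}{\not\gtrless}

\title{Prudent play in three-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Edixhoven and Kosters: a short game with three prudent players and a given starting player simplifies to a single simple value. We take prudence in the sense used in the original proof, and show that it orders simple values exactly by the fraction of their leaves that the player wins. The theorem and the full ordering of the simple values both follow from this.
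\end{abstract}

\section{Introduction}
James Propp~\cite{propp} puts the basic difficulty of our subject in one sentence:

\smallskip
\hspace{6pt}\textit{It is important to notice that in a three-player game, it is possible that none of the players has a winning strategy.}
\smallskip

The two-player theory~\cite{winningways,cgt} therefore does not carry over directly. Propp himself asks when one player can beat the other two together, while Li~\cite{li} and Straffin~\cite{straffin} prescribe what a player does who cannot win. Edixhoven and Kosters~\cite{ek} let each player discard options according to a recursively defined preference, called \emph{prudence}. Their main result~\cite[Theorem~16]{ek} is that, with three prudent players and a given starting player, every finite game tree collapses to a \emph{simple value}, of which there are only three of each height.

Their proof, the only one we know of, rests on three theorems that order the simple values~\cite[Theorems~13--15]{ek}. The first is an induction split by parity; the last inserts six new values at a time into the ordering, in four separate steps. We replace all three by one fact: of two simple values, a prudent player prefers the one in which they win the larger fraction of the leaves. One direction holds because this fraction is an average over the children, and the other because two different multiples of $2^{-n}$ are at least $2^{-n}$ apart. The argument needs no separate cases for the base or the parity of a value, and no transitivity of the preference.

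We take the definitions from~\cite{ek}, but none of the results. As in the proof given there, a value may be compared with the children of another value; Section~\ref{sec:preferences} explains why the definition has to be read in this way. The final bottom-up pass through the tree is also from~\cite{ek}. Counting leaves has precedents too. Edixhoven and Kosters motivate prudence by counting winning and losing paths in one example~\cite[Section~4.4]{ek}, although their proofs make no use of the count. Earlier, Loeb~\cite{loeb} compared an axiomatic classification of three-player games with a probabilistic model. Letting each player maximise their own numerical score, from the leaves upwards, is the $\max^n$ procedure of Luckhardt and Irani~\cite{maxn}. Our contribution is the short proof that the count describes prudence on simple values exactly.

Section~\ref{sec:games} describes the games. Section~\ref{sec:simplifying} recalls the simplification rules and then gives the proof, all of which is in Section~\ref{sec:prudent}. We recover the ordering of the simple values in Section~\ref{sec:results} and conclude in Section~\ref{sec:conclusions}.

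\section{Three-player games}
\label{sec:games}
Players 1, 2 and 3 move in cyclic order, passing over anyone who has no move, and whoever moves last is the winner. The game is \emph{short}, so its game tree is finite. Once a starting player is given, every internal node has a player to move and every leaf has a winner. Nothing else about the game will be used. Throughout, $p,q,r$ denote the three players in some order.

The \emph{value} of a leaf is its winner. The value of an internal node is the list of the values of its children, ignoring order and repetitions, and this list \emph{belongs to} the player who moves there. (In~\cite{ek} that player is recorded by the depth of the brackets.) We regard a value as a tree, and call the entries of a list its \emph{children}.

\section{Simplifying the game tree}
\label{sec:simplifying}

\subsection{Simple values and syntactic simplifications}
The \emph{simple values} are given by
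\[
p_0 = p, \qquad p_{i+1} = [q_i,r_i], \text{ a list belonging to } p.
\]
We call $p$ the \emph{base} and $i$ the \emph{exponent} of $p_i$. Thus $p_i$ is a complete binary tree with $2^i$ leaves, and for $i>0$ its two children are different simple values.

Forced moves may be left out, and successive choices by the same player may be made at once. With the owner of each list made explicit, we need Rules~1--3 of~\cite{ek} only in the following form.

\begin{framed}
\begin{myrule}
\label{rule:forced}
A list $[X]$ with one simple entry is identified with $X$.
\end{myrule}
\begin{myrule}
\label{rule:merge}
In a list belonging to $p$, an entry $p_{i+1}$ may be replaced by its children $q_i,r_i$.
\end{myrule}
\end{framed}

\subsection{Player preferences}
\label{sec:preferences}
Simplified values are compared through their children. Write $C(X)$ for the set of children of $X$. An \emph{expansion} of a pair $(X,Y)$ is any one of the sets
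\[
C(X)\times\{Y\}, \qquad \{X\}\times C(Y), \qquad C(X)\times C(Y)
\]
that is nonempty. Each pair in an expansion has smaller total height than $(X,Y)$, so the recursions below terminate.

For player $p$, a value is a \emph{loss} if none of its leaves is $p$, a \emph{win} if all of them are, and \emph{open} otherwise. Losses rank below open values, and both rank below wins.

\begin{framed}
\begin{definition}[Selfish preference]
\label{def:selfish}
We have $X \leq_p Y$ if $X=Y$, or $X$ ranks below $Y$, or $(X,Y)$ has an expansion in which every pair $(x,y)$ satisfies $x \leq_p y$. We write $X <_p Y$ if $X \leq_p Y$ but not $Y \leq_p X$.
\end{definition}
\begin{definition}[Prudent preference]
\label{def:prudent}
We have $X <^P_p Y$ if $X <_p Y$, or $(X,Y)$ has an expansion in which every pair $(x,y)$ satisfies $x <^P_p y$ or $x \incmp^P_p y$, and at least one pair satisfies $x <^P_p y$. Here $x \incmp^P_p y$ (\emph{incomparable}) means that neither $x <^P_p y$ nor $y <^P_p x$.
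\end{definition}
\end{framed}

In a \emph{prudent game} the tree is simplified from the leaves upwards. At each node the player $p$ to move discards an entry $X$ whenever the list has an entry $Y$ with $X <^P_p Y$, and the syntactic rules are applied.

These are Definitions~7--12 and Rules~4--5 of~\cite{ek}, with one convention written out. There, prudence is stated for two lists $X=[x_1,\dotsc,x_n]$ and $Y=[y_1,\dotsc,y_m]$, and the one-sided expansions arise by writing a simple value as a list with one entry, as Rule~\ref{rule:forced} allows. The original proof uses both of them~\cite[Theorem~15, steps II and III]{ek}, and the theorem would fail if both sides always had to be expanded:

\begin{framed}
\begin{example}
For a selfish player~1 the values $2_2=[1_1,3_1]$ and $2_1=[1,3]$ are incomparable; prudence is introduced in~\cite[Section~4.4]{ek} in order to compare this very pair. Expanding both sides decides nothing, as $1_1 <_1 1$ while $3 <_1 3_1$. Expanding only $2_2$ gives $1_1 <^P_1 2_1$ and $3_1 \incmp^P_1 2_1$, and hence the intended $2_2 <^P_1 2_1$.
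\end{example}
\end{framed}

\subsection{Prudent play}
\label{sec:prudent}
Fix a player $p$. The \emph{weight} $w(X)$ of a simple value $X$ is the fraction of its leaves that are equal to $p$. Unless $X$ is a leaf, this is the mean of the weights of its two children. Consider the sequence $1,0,\frac12,\frac14,\frac38,\dotsc$ given by $u_0=1$, $u_1=0$ and $u_{i+2}=\frac12(u_i+u_{i+1})$. Induction on $i$ gives
\begin{equation}
\label{eq:weights}
w(p_i)=u_i, \qquad w(q_i)=w(r_i)=u_{i+1}, \qquad u_i=\tfrac13+\tfrac23\left(-\tfrac12\right)^i .
\end{equation}
The two children of a simple value of exponent $n \geq 1$ thus differ in weight by at most $|u_{n-1}-u_n|=2^{1-n}$. Since their parent lies midway,
\begin{equation}
\label{eq:step}
|w(x)-w(X)| \leq 2^{-n} \quad\text{if $X$ has exponent $n$ and $x \in C(X)$.}
\end{equation}

We first show that the weight determines the prudent preference:

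\begin{framed}
\begin{theorem}
\label{theorem:weight}
For all simple values $X$ and $Y$:
\begin{enumerate}
\item[(a)] if $X \leq_p Y$ and $X \neq Y$, then $w(X)<w(Y)$;
\item[(b)] $X <^P_p Y$ if and only if $w(X)<w(Y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any expansion of $(X,Y)$, the mean of $w(y)-w(x)$ over its pairs is $w(Y)-w(X)$. Call the expansion \emph{increasing} if these differences are all nonnegative and not all zero. An increasing expansion therefore forces $w(X)<w(Y)$. We prove each part by induction on the sum of the two exponents.

(a) Losses have weight $0$, wins have weight $1$, and open values lie strictly in between. This settles the case where $X$ ranks below $Y$. Otherwise some expansion has $x \leq_p y$ for all its pairs, so by induction each pair has $x=y$ or $w(x)<w(y)$. The two children of a simple value are different, so not every pair has $x=y$, and the expansion is increasing.

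(b) By induction, for a pair in an expansion, $x <^P_p y$ means $w(x)<w(y)$ and $x \incmp^P_p y$ means $w(x)=w(y)$. Definition~\ref{def:prudent} thus becomes
\[
X <^P_p Y \iff X <_p Y \text{ or } (X,Y) \text{ has an increasing expansion.}
\]
Both alternatives imply $w(X)<w(Y)$, the first by (a).

Conversely, let $w(X)<w(Y)$, and let $n$ be the larger of the two exponents. If $n=0$, then $X$ is a loss and $Y$ is a win, so $X <_p Y$. Let $n \geq 1$. Both weights are integer multiples of $2^{-n}$, so $w(Y)-w(X) \geq 2^{-n}$. Expand just one of $X$ and $Y$, choosing one of exponent $n$. By~\eqref{eq:step}, every difference $w(y)-w(x)$ in this expansion is nonnegative. Their mean is positive, so the expansion is increasing.
\end{proof}
\end{framed}

The theorem of Edixhoven and Kosters now follows:

\begin{framed}
\begin{theorem}
\label{theorem:main}
Every short game with three prudent players and a given starting player simplifies to a single simple value.
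\end{theorem}

\begin{proof}
Leaves have simple values. Consider a node with $p$ to move whose children have been simplified to simple values. By Theorem~\ref{theorem:weight}(b), whatever the order of discarding, $p$ keeps exactly the entries of greatest weight. If there is just one, Rule~\ref{rule:forced} makes it the value of the node. Otherwise, since the numbers $u_i$ in~\eqref{eq:weights} are all different, the remaining entries are two or three of $p_{i+1},q_i,r_i$ for a single $i$. Applying Rule~\ref{rule:merge} to $p_{i+1}$, if it is present, leaves $[q_i,r_i]=p_{i+1}$. By induction, every node of the finite tree receives a simple value.
\end{proof}
\end{framed}

Note that Rule~\ref{rule:merge} replaces an entry by entries of the same weight, so applying it before or between the discards leads to the same value.

\section{Simplification results}
\label{sec:results}
The proof did not require us to list the simple values in order, but we can now do so. By~\eqref{eq:weights} we have $u_1<u_3<\dotsb<\frac13<\dotsb<u_2<u_0$, so Theorem~\ref{theorem:weight}(b) gives
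\[
\{p_1,q_0,r_0\} <^P_p \{p_3,q_2,r_2\} <^P_p \dotsb <^P_p \{p_4,q_3,r_3\} <^P_p \{p_2,q_1,r_1\} <^P_p \{p_0\}.
\]
Values in the same set are incomparable, and each value is prudently weaker than all values in all sets to its right. This contains Theorems~13, 14 and~15 of~\cite{ek}.

In the proof of Theorem~\ref{theorem:main}, the exponent of a node exceeds the largest exponent of its children by at most one. Games lasting fewer than $n$ moves therefore take at most $3n$ different values, which is the bound given in~\cite{ek} for the game of Clobber on $n$ vertices.

\begin{framed}
\begin{example}
The Clobber position in~\cite[Example~5]{ek} has the unsimplified value $[[1,3],[1,[1,2]],[2,3]]$, with player~1 to move. Its three entries belong to player~2. The first is $2_1$. The second is $[1,3_1]$, with weights $0$ and $\frac12$ for player~2, and becomes $3_1$. The third becomes $2$. For player~1 these three values have weights $\frac12$, $\frac12$ and $0$, so the position has value $[2_1,3_1]=1_2$.
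\end{example}
\end{framed}

\section{Conclusions and further research}
\label{sec:conclusions}
The weight of a simple value is the probability that the player wins if every choice in it is made by tossing a fair coin. Although prudence is defined without numbers, we have seen that on simple values it amounts to maximising this probability. The only ties are among $p_{i+1}$, $q_i$ and $r_i$, and these merge into $p_{i+1}$, which is why no other values arise.

Our results concern three players and a given starting player, and we make no claim that weights describe prudence on values that are not simple. With four players, player~1 can already face the tie $[2,3]$, which involves only some of the opponents, so a larger family of values is needed, as was noted in~\cite{ek}. It would be interesting to know whether prudence on that family also has a numerical description.

\end{document}
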